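# SHARP RITZ VALUE ESTIMATES FOR BLOCK STEEPEST DESCENT FROM THE SECANT OF A CUBIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neymeyr and Zhou proved sharp one-step estimates for block steepest descent and ascent iterations for a symmetric matrix $A$. The estimates apply to each Ritz value that lies strictly between two consecutive eigenvalues, and $A$ must be positive definite if the iteration uses $A^{-1}$. We give a short, self-contained proof. It rests on the observation that a certain cubic polynomial lies below one of its secants on the spectrum of $A$. No estimate for the vector iteration, no reduction to a low-dimensional problem and no induction on the block size are needed. The case of equality gives the sharpness of the bounds.

**Key words.** Block steepest descent/ascent, Rayleigh quotient, Ritz values, sharp convergence estimates.

## 1. Introduction

Consider the eigenvalue problem

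$$Ax_j=\lambda_jx_j,\qquad A=A^T\in\mathbb R^{n\times n}. \tag{1.1}$$

Block gradient iterations approximate a few extreme eigenvalues of (1.1). They enlarge a subspace $\mathcal V$ to $\mathcal V+A\mathcal V$ or $\mathcal V+A^{-1}\mathcal V$ and extract a new subspace of the original dimension by the Rayleigh-Ritz procedure. Neymeyr and Zhou [7, Theorem 3.1] determined the sharp factor by which one such step improves each Ritz value. This paper is concerned with the proof of their theorem.

### 1.1. Known estimates and their proofs

Knyazev [2, 3] analyzed abstract iterations which apply a function of $A$ to a vector or a subspace. For the extreme eigenvalue interval he obtained the steepest ascent bound by comparison with the best fixed shift [2, §§1.2–1.3]. His block estimates require the Ritz values to have reached their final intervals; see [2, §§2.3, 2.5] and the discussion in [7]. Sharp estimates for the vector iteration are due to Knyazev and Skorokhodov [4] for the extreme intervals, and to Neymeyr, Ovtchinnikov and Zhou [6] for all intervals.

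The proof in [7] takes the vector estimate of [6] as given. It finds a slowly converging vector in $\mathcal V$, deduces the bound for the last Ritz value, and treats the other Ritz values by induction on $\dim\mathcal V$. Later work extends such bounds to restarted Krylov and block Lanczos iterations [9, 10] and relates block gradient methods to Knyazev's abstract iteration [11]. Sharp vector estimates in this area are usually proved by reducing the problem to two or three dimensions and then analyzing the small problem; see [1, 5].

The closest precursor of the argument below is the succinct treatment of the power method by Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [1, §3]. There, Lagrange multipliers show that a vector of poorest convergence is annihilated by a cubic polynomial in the matrix. A count of the roots, a two-dimensional calculation and a monotonicity argument then give the bound. A cubic plays a similar role in [5, Theorem 3.1].

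### 1.2. Aim of this paper

We prove all of [7, Theorem 3.1] from the spectral theorem and the Courant-Fischer principle. Instead of deriving a cubic from the optimality conditions of a worst case, we write one down in terms of the *new* Ritz value and use only its sign on the spectrum. This gives an inequality for all vectors at once. The estimate for any Ritz value of any block is then the single line (3.5).

Several ingredients are borrowed.

- The comparison with a fixed shift is the one in [2].
- Our cubic is a shifted form of the one in [1, §3].
- Bounding a function of a matrix by a secant is a classical device, familiar from the Kantorovich inequality.
- The substitutions linking the four iterations, and the padding of a worst-case vector by eigenvectors, are taken from [6, 7].
- A dimension count, as in the usual proof of the Courant-Fischer principle, also occurs in [7].

### 1.3. Notation and overview

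The eigenvalues are $\lambda_1<\dots<\lambda_n$, with orthonormal eigenvectors $x_j$. We write

$$\rho_A(x)=\frac{x^TAx}{x^Tx},\qquad \Delta_{p,q}(t)=\frac{t-\lambda_p}{\lambda_q-t},\qquad \mathcal E_{j,k,l}=\operatorname{span}\{x_j,x_k,x_l\}.$$

Section 2 recalls the iterations. Section 3 states the theorem and proves the estimates. Section 4 constructs the cases of poorest convergence.

## 2. Block iterations and Rayleigh-Ritz projections

Let $\dim\mathcal V=s$. One step forms the trial space $\mathcal W=\mathcal V+A\mathcal V$ (Euclidean gradient) or $\mathcal W=\mathcal V+A^{-1}\mathcal V$ ($A$-gradient). Steepest descent keeps the Ritz vectors of the $s$ smallest Ritz values in $\mathcal W$. Steepest ascent keeps those of the $s$ largest.

For an $m$-dimensional subspace $\mathcal U$, the Ritz values $\eta_1\le\dots\le\eta_m$ are the eigenvalues of the compression of $A$ to $\mathcal U$. Expansion in orthonormal Ritz vectors $u_1,\dots,u_m$ shows that

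$$\begin{aligned}u^T(A-\eta_iI)u&\le0&&\text{if } u\in\operatorname{span}\{u_1,\dots,u_i\},\\ u^T(A-\eta_iI)u&\ge0&&\text{if } u\in\mathcal U,\ u\perp u_1,\dots,u_{i-1}.\end{aligned}\tag{2.1}$$

The Courant-Fischer principle [8] states that

$$\eta_i=\min_{\mathcal X\subseteq\mathcal U,\ \dim\mathcal X=i}\ \max_{u\in\mathcal X\setminus\{0\}}\rho_A(u).\tag{2.2}$$

In particular, $\eta_i$ does not increase when $\mathcal U$ is enlarged, and $\lambda_i\le\eta_i\le\lambda_{i+n-m}$.

## 3. Convergence analysis

**Theorem 3.1** (Neymeyr and Zhou [7]). *Let $A$ be symmetric with eigenvalues $\lambda_1<\dots<\lambda_n$, and let $\mathcal V$ be a subspace of dimension $s$. Denote by $\theta_j$ and $\theta_j'$ the Ritz values in $\mathcal V$ and in $\mathcal W$, numbered increasingly for descent and decreasingly for ascent. Let $i\in\{1,\dots,s\}$ and $\theta_i\in(\lambda_k,\lambda_{k+1})$. The four cases are as follows, where $A$ is positive definite in 1b and 2b.*

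| case | iteration | $\mathcal W$ | $\kappa$ |
|---|---|---|---|
| 1a | descent | $\mathcal V+A\mathcal V$ | $\dfrac{\lambda_n-\lambda_{k+1}}{\lambda_n-\lambda_k}$ |
| 1b | descent | $\mathcal V+A^{-1}\mathcal V$ | $\dfrac{\lambda_k(\lambda_n-\lambda_{k+1})}{\lambda_{k+1}(\lambda_n-\lambda_k)}$ |
| 2a | ascent | $\mathcal V+A\mathcal V$ | $\dfrac{\lambda_k-\lambda_1}{\lambda_{k+1}-\lambda_1}$ |
| 2b | ascent | $\mathcal V+A^{-1}\mathcal V$ | $\dfrac{\lambda_{k+1}(\lambda_k-\lambda_1)}{\lambda_k(\lambda_{k+1}-\lambda_1)}$ |

1. *Descent: $\theta_i'\le\theta_i$, and either $\theta_i'<\lambda_k$ or*

$$0\le\frac{\Delta_{k,k+1}(\theta_i')}{\Delta_{k,k+1}(\theta_i)}\le\Big(\frac{\kappa}{2-\kappa}\Big)^2.\tag{3.1}$$

2. *Ascent: $\theta_i'\ge\theta_i$, and either $\theta_i'>\lambda_{k+1}$ or*

$$0\le\frac{\Delta_{k+1,k}(\theta_i')}{\Delta_{k+1,k}(\theta_i)}\le\Big(\frac{\kappa}{2-\kappa}\Big)^2.\tag{3.2}$$

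3. *Sharpness: Put $k^*=k$ for descent and $k^*=n-k$ for ascent. If $i\le k^*\le n-s+i-2$, then the bound is attained in the limit $\theta_i\to\lambda_k$ (descent) or $\theta_i\to\lambda_{k+1}$ (ascent). It is approached by subspaces spanned by $s-1$ eigenvectors and one vector of $\mathcal E_{k,k+1,n}$ (descent) or $\mathcal E_{1,k,k+1}$ (ascent). It is also approached by $s$-dimensional subspaces containing no eigenvector. For all other indexes, a subspace containing no eigenvector satisfies $\theta_i'\le\lambda_k$ (descent) or $\theta_i'\ge\lambda_{k+1}$ (ascent).*

In [7] the subspace $\mathcal V$ is assumed to contain no eigenvector; parts 1 and 2 do not need this. The index condition in part 3 is implicit in the construction of [7], and the last sentence of part 3 shows that it loses nothing. For $s=i=1$ it covers every $k$ with $\kappa>0$. Thus none of the bounds can be improved in terms of the eigenvalues.

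We begin with case 1a and abbreviate

$$a=\lambda_k,\quad b=\lambda_{k+1},\quad c=\lambda_n,\quad\theta=\theta_i,\quad\tau=\theta_i'.$$

Since $\mathcal V\subseteq\mathcal W$, we have $\tau\le\theta<b$.

**Theorem 3.2.** *In case 1a let $\tau\ge a$. Then every real $\mu$ with $2\mu\ge a+b+c-\tau$ satisfies*

$$(\tau-a)(b-\theta)(\mu-a)^2\le(\theta-a)(b-\tau)(\mu-b)^2.\tag{3.3}$$

*Proof.* Take the following cubic and its secant at $a$ and $b$:

$$f(t)=(t-\tau)(t-\mu)^2,\qquad \ell(t)=\frac{(b-t)f(a)+(t-a)f(b)}{b-a}.$$

Since $f(a)\le0\le f(b)$, the secant is nondecreasing. The monic cubic $f-\ell$ vanishes at $a$ and $b$, and its zeros have the same sum as those of $f$. Hence

$$f(t)-\ell(t)=(t-a)(t-b)(t-d),\qquad d=\tau+2\mu-a-b\ge c.\tag{3.4}$$

No eigenvalue lies in $(a,b)$ or above $d$, so $f\le\ell$ on the spectrum of $A$.

In the span of the first $i$ Ritz vectors of $\mathcal V$, choose a unit vector $v$ such that $y=(A-\mu I)v\in\mathcal W$ is orthogonal to the first $i-1$ Ritz vectors of $\mathcal W$. This is possible because only $i-1$ homogeneous linear conditions are imposed; $y=0$ is allowed. Using (2.1) for the first and the last inequality, we obtain

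$$0\le y^T(A-\tau I)y=v^Tf(A)v\le v^T\ell(A)v=\ell(v^TAv)\le\ell(\theta).\tag{3.5}$$

The inequality $\ell(\theta)\ge0$ is (3.3). □

*Proof of Theorem 3.1.*

**1a)** Let $\tau\ge a$. Then $\mu=(b+c)/2$ is admissible in Theorem 3.2, and (3.3) reads

$$0\le\frac{\Delta_{k,k+1}(\tau)}{\Delta_{k,k+1}(\theta)}\le\Big(\frac{\mu-b}{\mu-a}\Big)^2=\Big(\frac{c-b}{b+c-2a}\Big)^2=\Big(\frac{\kappa}{2-\kappa}\Big)^2.$$

Part 3 for this case is proved in Section 4.

**2a), 1b), 2b)** Apply case 1a to $\tilde A=\varphi(A)$ and $\tilde{\mathcal V}=S\mathcal V$ with the following data.

| case | $\varphi(t)$ | $S$ | $(a,b,c)$ |
|---|---|---|---|
| 2a | $-t$ | $I$ | $(\lambda_{k+1},\lambda_k,\lambda_1)$ |
| 1b | $-1/t$ | $A^{1/2}$ | $(\lambda_k,\lambda_{k+1},\lambda_n)$ |
| 2b | $1/t$ | $A^{1/2}$ | $(\lambda_{k+1},\lambda_k,\lambda_1)$ |

In each row, $\rho_{\tilde A}(Su)=\varphi(\rho_A(u))$ and $\tilde{\mathcal V}+\tilde A\tilde{\mathcal V}=S\mathcal W$. On $[\lambda_1,\lambda_n]$ the function $\varphi$ is increasing for descent and decreasing for ascent. By (2.2), the $i$th smallest Ritz values of $\tilde A$ in $S\mathcal V$ and $S\mathcal W$ are therefore $\varphi(\theta_i)$ and $\varphi(\theta_i')$. The eigenvalues of $\tilde A$ with the indexes $k^*$, $k^*+1$, $n$ are $\varphi(a)$, $\varphi(b)$, $\varphi(c)$.

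The quotient in (3.1) or (3.2) is the cross ratio

$$\frac{(\theta_i'-a)(b-\theta_i)}{(b-\theta_i')(\theta_i-a)},$$

which is unchanged when $\varphi$ is applied to its four arguments. The constant of case 1a becomes

$$\frac{\varphi(c)-\varphi(b)}{\varphi(c)-\varphi(a)}=\frac{c-b}{c-a}\ \text{ in 2a},\qquad \frac{\varphi(c)-\varphi(b)}{\varphi(c)-\varphi(a)}=\frac{a(c-b)}{b(c-a)}\ \text{ in 1b and 2b}.$$

These are the stated values of $\kappa$. The relations $\varphi(\theta_i')\le\varphi(\theta_i)$ and $\varphi(\theta_i')<\varphi(a)$ translate into the stated monotonicity and the stated first alternative. Finally, $A$ and $\tilde A$ have the same eigenspaces, and $S$ maps each of them onto itself. Hence part 3 carries over as well. □

### 3.1. Generalized eigenproblems

**Theorem 3.3** (cf. [7, Theorem 3.3]). *Let $A$ and $M$ be symmetric positive definite, and let the pair $(A,M)$ have simple eigenvalues. Then cases 1b and 2b of Theorem 3.1 hold for the eigenpairs and Ritz values of $(A,M)$, with $\mathcal W=\mathcal V+A^{-1}M\mathcal V$.*

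*Proof.* Put $\hat A=M^{-1/2}AM^{-1/2}$ and $\hat{\mathcal V}=M^{1/2}\mathcal V$. Then $\rho_{\hat A}(M^{1/2}u)=u^TAu/u^TMu$ and $\hat{\mathcal V}+\hat A^{-1}\hat{\mathcal V}=M^{1/2}\mathcal W$. Apply Theorem 3.1 to $\hat A$ and $\hat{\mathcal V}$. □

## 4. Poorest convergence

It remains to prove part 3 of Theorem 3.1 in case 1a. Again $(a,b,c)=(\lambda_k,\lambda_{k+1},\lambda_n)$. We choose $\mu$ so that $d=c$ in (3.4), and then make (3.5) a chain of equalities.

**Example I - A single vector.** Let $k\le n-2$, so that $a<b<c$. Choose

$$a<\tau<\min\{b,\ a+c-b\},\qquad \mu=\tfrac12(a+b+c-\tau).$$

Then $a<\tau<b<\mu<c$. With $\omega(t)=(t-a)(t-b)(t-c)$, the numbers $\omega'(t)$ and $(t-\tau)(t-\mu)$ have the same sign at each of $t=a,b,c$. So we may define

$$x=\sum_{j\in\{k,k+1,n\}}\big[(\lambda_j-\tau)(\lambda_j-\mu)\,\omega'(\lambda_j)\big]^{-1/2}x_j\ \in\mathcal E_{k,k+1,n}.$$

For every polynomial $r$ of degree at most one,

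$$x^Tr(A)(A-\tau I)(A-\mu I)x=\sum_{j\in\{k,k+1,n\}}\frac{r(\lambda_j)}{\omega'(\lambda_j)}=0,\tag{4.1}$$

because the sum is the coefficient of $t^2$ in the Lagrange interpolant of $r$ at $a,b,c$. Thus $(A-\tau I)(A-\mu I)x$ is orthogonal to $\operatorname{span}\{x,Ax\}$. This says that $(A-\mu I)x$ and $(A-\tau I)x$ are Ritz vectors in that plane, with the Ritz values $\tau$ and $\mu$.

Define $f$ and $\ell$ as in the proof of Theorem 3.2. The choice $r(t)=t-\mu$ in (4.1) gives $x^Tf(A)x=0$. Since $d=c$, we have $f(A)x=\ell(A)x$. So $\theta:=\rho_A(x)$ is the zero of $\ell$, and it lies in $(a,b)$ because $f(a)<0<f(b)$. The equation $\ell(\theta)=0$ means that

$$\frac{\Delta_{k,k+1}(\tau)}{\Delta_{k,k+1}(\theta)}=\Big(\frac{\mu-b}{\mu-a}\Big)^2=\Big(\frac{a+c-b-\tau}{b+c-a-\tau}\Big)^2.\tag{4.2}$$

As $\tau\to a$, the right-hand side tends to $\kappa^2/(2-\kappa)^2>0$, and consequently $\theta\to a$.

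**Example II - A block.** Let $i\le k\le n-s+i-2$. Choose a set $J$ consisting of $i-1$ indexes below $k$ and $s-i$ indexes from $\{k+2,\dots,n-1\}$. With $x$ from Example I put

$$\mathcal V_0=\operatorname{span}\{x_j:j\in J\}\oplus\operatorname{span}\{x\}.$$

The Ritz values in $\mathcal V_0$ are $\theta$ and the $\lambda_j$ with $j\in J$. Those in $\mathcal V_0+A\mathcal V_0$ are $\tau$, $\mu$ and the same $\lambda_j$. Hence $\theta_i=\theta$ and $\theta_i'=\tau$, and (4.2) shows that the bound is attained in the limit.

**Example III - A block without eigenvectors.** For $s=1$ the space $\mathcal V_0$ already contains no eigenvector. For $s\ge2$ let $q(t)=\prod_{j\in J}(t-\lambda_j)$, and let $z\in\mathcal E_{k,k+1,n}$ solve $q(A)z=x$. Put

$$z_\varepsilon=\varepsilon z+\sum_{j\in J}x_j,\qquad \mathcal V_\varepsilon=\operatorname{span}\{z_\varepsilon,Az_\varepsilon,\dots,A^{s-2}z_\varepsilon,\ x\}.$$

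Let $\varepsilon\ne0$. Since $q(A)z_\varepsilon=\varepsilon x$ and $\deg q=s-1$, we have $\mathcal V_\varepsilon=\{p(A)z_\varepsilon:\deg p\le s-1\}$. The vector $z_\varepsilon$ has $s+2$ nonzero eigenvector components, and a nonzero $p$ removes at most $s-1$ of them. So $\mathcal V_\varepsilon$ has dimension $s$ and contains no eigenvector. Moreover,

$$\mathcal V_\varepsilon+A\mathcal V_\varepsilon=\operatorname{span}\{z_\varepsilon,Az_\varepsilon,\dots,A^{s-2}z_\varepsilon,\ x,\ Ax\}.$$

At $\varepsilon=0$ the two displayed spanning lists are bases of $\mathcal V_0$ and $\mathcal V_0+A\mathcal V_0$, by the Vandermonde determinant. Therefore the Ritz values tend to those of Example II as $\varepsilon\to0$. Letting $\tau\to a$, with $\varepsilon$ sufficiently small for each $\tau$, gives the required subspaces.

**The remaining indexes.** The case $k<i$ cannot occur, since $\lambda_i\le\theta_i<\lambda_{k+1}$. Suppose that $k\ge n-s+i-1$ and that $\mathcal V$ contains no eigenvector. Then $\mathcal V$ is not invariant, so $\dim\mathcal W\ge s+1$ and $\theta_i'\le\lambda_{i+n-s-1}\le\lambda_k$. This completes the proof of Theorem 3.1. □

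## 5. Conclusion

The sharp Ritz value estimates for block steepest descent and ascent follow from the factorization (3.4) and the chain (3.5). The vector estimate, on which the proof in [7] depends, is obtained here as the special case $s=1$. The factorization also explains why the poorest convergence occurs in $\mathcal E_{k,k+1,n}$: for the smallest admissible shift, the cubic meets its secant exactly at $\lambda_k$, $\lambda_{k+1}$ and $\lambda_n$.
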